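# Admissible Step Lengths and Redundant Constraints in an Outer Approximation Projection Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The outer approximation projection method replaces the feasible set of a variational inequality by its linearized constraints. Lu and Singh proved local linear convergence for all small constant step lengths, assuming the linear independence constraint qualification and a positive definite Jacobian matrix at the solution. This paper determines what the whole set of step lengths giving such convergence can be. Under the same hypotheses, the sets that occur are exactly the open subsets of $(0,\infty)$ that contain an interval $(0,t_0)$. All of them occur in one fixed dimension, and membership is undecidable. Within any bounded range of step lengths fixed in advance, every open set containing $(0,1)$ can also be produced by adding redundant convex quadratic constraints, which violate linear independence, to one nearest point problem on which every step length works.

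**Keywords:** variational inequality, outer approximation, step length, redundant constraint, undecidability

**AMS classification:** 65K15, 90C33, 03D35

## 1 Introduction

This paper concerns variational inequalities over sets given by finitely many smooth convex constraints, and a method that solves them by projecting onto the linearized constraints.

Methods of this kind go back to Fukushima [1, 2]. Lu and Singh [3] computed the B-derivative of the iteration and obtained an explicit bound below which every constant step length gives local linear convergence. They assumed the linear independence constraint qualification (LICQ) and a positive definite Jacobian matrix at the solution. In their experiments much longer steps also worked. More recently, Zhang and Lan [4] and Zhang, He and Muehlebach [5] proved global complexity bounds for related methods, again under sufficient conditions on the steps.

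The experiments in [3] suggest that a sharp bound lies behind the conservative one. We ask whether this is so: which sets can be the set of all step lengths that give local linear convergence? Since the method uses the constraint functions, and not only the set they define, we also ask how much the answer depends on that description.

Under the hypotheses of [3], a sharp bound exists if strict complementarity holds or the Jacobian matrix is symmetric. In general there is none: every open set that contains all small step lengths occurs, and no other set does. Symmetry no longer helps once redundant constraints are allowed. For a nearest point problem on which every step length works, such constraints can make the method unstable on a prescribed closed set of step lengths in a given compact interval, and convergent on the rest of that interval. This happens although they only tighten the outer approximation.

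The closest earlier results that we know are on undecidability. Blondel, Bournez, Koiran and Tsitsiklis [6] used Hooper's theorem [7] to show that global stability of saturated linear systems is undecidable. Korda [8] transferred this to systems controlled by rectifier networks, and Shevchenko, Liu and Liu [9] treated homogeneous polynomial vector fields. Here the map must be a projection step for a strongly monotone problem, the question is local, and we identify the entire stability region in the step length.

Several of our tools are borrowed. The recursion in Lemma 3.2 follows Hooper's idea in the reversible form of Kari and Ollinger [10]. Using a register without knowing its content, and then restoring it, is the idea of catalytic computation [11]. Stacks are encoded by real numbers as in [12]. A scale variable with a shutdown mechanism is used in continuous time in [13].

Section 2 recalls the algorithm and treats the cases with a sharp bound. Section 3 constructs a piecewise linear map that recognizes a closed set. Section 4 proves the main theorems, and Section 5 gives examples.

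## 2 The Algorithm and Its Admissible Step Lengths

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, let $g_1,\dots,g_m$ be convex and $C^2$, and put $S:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$. Let $x^*$ solve $0\in F(x)+N_S(x)$, with a Lagrange multiplier $\lambda^*$. For a symmetric positive definite matrix $D$, write $\|x\|_D:=(x^TDx)^{1/2}$, and let $\Pi_{X,D}$ be the projector onto $X$ in this norm. With

$$S(x'):=\{x\mid g_i(x')+\langle\nabla g_i(x'),x-x'\rangle\le0,\ i=1,\dots,m\},$$

the algorithm with constant step length $t>0$ is

$$x_{k+1}=\hat x(x_k,t):=\Pi_{S(x_k),D}\big(x_k-tD^{-1}F(x_k)\big).\tag{1}$$

**Definition 2.1.** *The step length $t$ is admissible if there are constants $C$ and $\rho\in(0,1)$ such that $\|x_k-x^*\|\le C\rho^k\|x_0-x^*\|$ for all $k$ and all $x_0$ near $x^*$. The set of admissible step lengths is denoted by $\mathcal T$.*

Call the problem *regular* if the LICQ holds at $x^*$ and $\nabla F(x^*)$ is positive definite, though not necessarily symmetric. For a regular problem put $M:=\nabla F(x^*)+\sum_i\lambda_i^*\nabla^2g_i(x^*)$. Let $K$ be the cone of vectors $v$ with $\langle\nabla g_i(x^*),v\rangle\le0$ for all active $i$, with equality if $\lambda_i^*>0$. By [3, Theorem 3.1 and (16)],

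$$\hat x(x^*+v,t)=x^*+T_tv+o(\|v\|),\qquad T_tv:=\Pi_{K,D}(v-tD^{-1}Mv).\tag{2}$$

By [3, Theorem 3.2], $\mathcal T$ contains $(0,\bar t)$, where $\bar t:=2\mu/\|D^{-1}M\|_D^2$ and $\mu:=\min_{\|v\|_D=1}v^TMv$.

**Lemma 2.1.** *Suppose that $\hat x(x^*+v,t)=x^*+Tv+o(\|v\|)$, with $T$ continuous and positively homogeneous. The following are equivalent:*

*(a) $t\in\mathcal T$;*

*(b) $T^kv\to0$ for every $v$;*

*(c) $\max_{\|v\|=1}\|T^kv\|<1$ for some $k$.*

*Proof.* Since $T$ is homogeneous and uniformly continuous on bounded sets, the $k$th iterate from $x^*+v$ is $x^*+T^kv+o(\|v\|)$ for each fixed $k$. Hence (a) gives $\|T^kv\|\le C\rho^k\|v\|$, and (b) follows.

If (b) holds, compactness of the sphere gives $k_0$ such that each $v$ satisfies $\|T^kv\|\le\|v\|/2$ for some $1\le k\le k_0$. Repeating this estimate gives (c).

If (c) holds, then near $x^*$ any $k$ consecutive steps reduce the error by a fixed factor, while one step increases it by at most a fixed factor. This gives (a). ∎

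A set is *effectively open* if it is the union of a recursively enumerable family of open boxes with rational vertices. For a regular problem, (c) shows that $\mathcal T$ is open. If $K$, $M$ and $D$ are rational, then $\mathcal T$ is effectively open. Indeed, Tarski's procedure decides whether (c) holds, with a given $k$, for all $t$ in a given rational interval.

**Proposition 2.1.** *For a regular problem, $\mathcal T=(0,t^*)$ in each of the following cases, where $\inf\emptyset=\infty$.*

*(a) $K$ is a subspace, as under strict complementarity. Then $t^*=\inf 2\,\mathrm{Re}\,\nu/|\nu|^2$, taken over the eigenvalues $\nu$ of $\Pi_{K,D}D^{-1}M$ on $K$.*

*(b) $\nabla F(x^*)$ is symmetric. Then*

$$t^*=\inf\Big\{\frac{1-u^TDv}{-u^TMv}\ \Big|\ u,v\in K,\ \|u\|_D=\|v\|_D=1,\ u^TMv<0\Big\}.$$

*Proof.* In (a), $T_t$ is linear on $K$, with eigenvalues $1-t\nu$.

In (b), let $r$ be the maximum of $u^T(D-tM)v$ over $u,v\in K$ with $D$-norm at most one. The maximum over $u$ alone is $\|T_tv\|_D$, so $r<1$ implies $t\in\mathcal T$. If $r\ge1$, a maximizing pair satisfies $T_tv=ru$ and, by symmetry, $T_tu=rv$. Then $t\notin\mathcal T$.

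Thus $t\in\mathcal T$ if and only if $u^T(D-tM)v<1$ for all $u,v\in K$ of unit $D$-norm. This is automatic when $u^TMv\ge0$, because $M$ is positive definite. Since $\mathcal T$ is open, the formula follows. ∎

## 3 A Piecewise Linear Map That Recognizes a Closed Set

Call a map *PL* if its components are obtained from affine functions with rational coefficients by finitely many maxima and rational linear combinations. Call it *homogeneous PL* if only linear functions are used. Multiplying all constant terms by a new variable $s$ turns a PL map $f(z)$ into a homogeneous PL map $\tilde f(s,z)$, which equals $sf(z/s)$ for $s>0$.

We fix one effectively open set $O\subset\mathbb R^2$ whose sections include all open subsets of $\mathbb R$. Let $I_1,I_2,\dots$ list the rational open intervals, and let $E_1,E_2,\dots$ be a standard list of the recursively enumerable sets of positive integers. Put $O:=\bigcup_j I_j\times A_j$, where

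$$A_j:=\{\alpha\in(0,\tfrac34)\mid \operatorname{frac}(4^{j-1}\alpha)\in(\tfrac14,\tfrac34)\}\ \cup\bigcup_{e:\,j\in E_e}(1-2^{-e-1},\,1-2^{-e-2}).$$

For any set $J$ of positive integers, $\alpha=\sum_{j\in J}2\cdot4^{-j}$ lies in $A_j$ exactly when $j\in J$. The midpoint of the $e$th interval on the right lies in $A_j$ exactly when $j\in E_e$.

Let $Z:=[0,1]^2\setminus O$. For every open set $U$ with $(0,1)\subset U\subset(0,\infty)$, the set $\{1/t\mid t\in U\}$ is a section of $O$. So there is $\alpha\in[0,1]$ such that

$$(1/t,\alpha)\in Z\iff t\notin U\qquad(t>0).\tag{3}$$

If $U$ is effectively open, a rational such $\alpha$ can be computed from a program enumerating $U$.

We first recognize $Z$ by a *machine*. It has finitely many control states, finitely many stacks, a register $u\in[-5,5]^2$, and a parameter $\xi\in[0,1]^2$. Each stack holds a finite or infinite word over its own finite alphabet, which contains a blank. The control state and the top symbols determine the next step. A step changes the control state and performs at most one push, pop or register instruction.

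The register instructions are

$$u\leftarrow(u-d)/2\quad(d\in\{0,1\}^2),\qquad u\leftarrow u+\xi,\qquad u\leftarrow(\psi(u_1),\psi(u_2)),$$

their inverses, and a *test*, which leaves $u$ unchanged and requires $\|u\|_\infty\ge3$. Here $\psi$ is the odd function with $\psi(r)=\min\{2r,(r+10)/3\}$ for $r\ge0$. It is increasing and maps $[-5,5]$ onto itself, and both $\psi$ and $\psi^{-1}$ are PL.

The machine *blocks* if a stack is empty, no step is prescribed, a test fails, or $u$ would leave $[-5,5]^2$.

**Lemma 3.1.** *There is a machine $\mathcal A$ with the following property. Started in its initial control state, with any nonempty stacks and any register value, it runs forever if $\xi\in Z$. If $\xi\notin Z$, it blocks within a number of steps that depends only on $\xi$.*

*Proof.* For $i\ge1$ and $q=\sum_{l=1}^id_l2^{-l}$ with $d_l\in\{0,1\}^2$, define the *probe* $(i,q)$ as follows. Halve $u$ three times, obtaining $u'$ with $\|u'\|_\infty\le1$. Execute $u\leftarrow(u-d_l)/2$ for $l=i,\dots,1$, and add $\xi$. Now $u=2^{-i}u'+\xi-q$. Finally, apply $\psi$ to both coordinates $i$ times and test.

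The register stays in $[-5,5]^2$. Since $\psi^i(3\cdot2^{-i})=3$, the probe passes exactly when $\|u'+2^i(\xi-q)\|_\infty\ge3$. It therefore passes if $\|\xi-q\|_\infty\ge4\cdot2^{-i}$, and fails if $\|\xi-q\|_\infty\le2^{-i}$.

The machine first pushes a marker on each stack and never reads below the markers. It can then carry out any Turing computation on its stacks. For $i=1,2,\dots$, it executes each probe $(i,q)$ for which the open square with center $q$ and radius $4\cdot2^{-i}$ lies in one of the first $i$ boxes of $O$.

If $\xi\in Z$, all these probes pass. If $\xi\in O$, then for large $i$ one of them has $\|\xi-q\|_\infty\le2^{-i}$. The time at which that probe is scheduled does not depend on the initial contents. ∎

Local convergence concerns all nearby starting points. We therefore need a machine that blocks from every configuration when $\xi\notin Z$. The *zero configuration* is the one with the initial control state, infinite blank stacks, and $u=(-5,-5)$.

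**Lemma 3.2.** *There is a machine $\mathcal B$ that runs forever from the zero configuration if $\xi\in Z$, and blocks from every configuration if $\xi\notin Z$.*

*Proof.* Add to $\mathcal A$ a history stack, a return stack, and two stacks $C_1,C_2$. To *advance* is to perform one step of $\mathcal A$ and push a record of it on the history stack. The control state of $\mathcal A$ is read from the top record, and is the initial state if the top symbol is the marker $\#$. To *retreat* is to pop a record and undo the recorded step.

For $\{i,j\}=\{1,2\}$, define the procedure $P_i$:

1. Push $\#$ on $C_j$ and on the history stack.
2. While the top of $C_i$ is blank: pop $C_i$; call $P_j$; push a blank on $C_j$; advance.
3. While the top of $C_j$ is blank: retreat; pop $C_j$; call $P_j$; push a blank on $C_i$.
4. Pop $\#$ from $C_j$ and from the history stack, and return.

A call pushes its location on the return stack. A return from $P_i$ pops that stack, and blocks unless it finds one of the two call locations in $P_j$. The initial control state is the beginning of $P_1$.

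The *size* of a call of $P_i$ is the number $r\le\infty$ of consecutive blanks on top of $C_i$. Unless it blocks, the call performs the first $r$ steps of $\mathcal A$. If $r$ is finite, it then returns with all stacks and the register restored. For finite $r$ this follows by induction, because the inner calls have sizes $0,\dots,r-1$ and $r-1,\dots,0$, and so have no net effect. For $r=\infty$, all inner calls have finite size, and the same reasoning applies.

If $\xi\in Z$, no advance in the run from the zero configuration blocks, by Lemma 3.1. Retreats only retrace earlier steps. Hence this run is infinite.

If $\xi\notin Z$, there is $k_0$ such that every call of size at least $k_0$ blocks. Suppose that some run is infinite. All calls made during it have size less than $k_0$, so they return without net effect. The sizes of successive calls increase in loop 2 and decrease in loop 3, so every loop ends. The run therefore contains infinitely many returns that match no call made during it.

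At such a return from $P_i$, let $a$ be the number of blanks on top of $C_i$. Control passes to $P_j$, and there are two cases.

- If it passes to loop 2, then loop 3 starts with at least $a+1$ blanks on top of $C_i$ and moves them to $C_j$.
- If it passes to loop 3, then one blank is pushed on $C_j$, and the $a$ blanks of $C_i$ follow it.

In both cases, if $a\ge1$, a call of size at least $a-1$ is made. Hence $a\le k_0$. But in both cases the corresponding number at the next unmatched return is at least $a+1$. This cannot continue indefinitely. ∎

We write $(\cdot)_+$ for the componentwise positive part, $\mathbf 1$ for the vector of ones, and $e_1$ for the first unit vector.

**Theorem 3.1.** *There are an integer $d$ and a homogeneous PL map $N$ such that, for each $\xi\in\mathbb R^2$, the map $\Phi_\xi(s,h,z):=N(s,h,z,s\xi)$ sends $\mathbb R_+^{2+d}$ into itself and has the following properties.*

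*(a) If $\xi\in Z$, then every $\Phi_\xi^k(e_1)$ lies in the unit cube and has first coordinate one.*

*(b) If $\xi\notin Z$, then every orbit in $\mathbb R_+^{2+d}$ reaches zero.*

*Proof.* We encode configurations of $\mathcal B$ by points $z\in[0,1]^d$. Number the symbols of each stack $0,1,\dots$, with the blank first, and let $\beta$ be twice the size of the largest alphabet. A number $r\in[2a/\beta,(2a+1)/\beta]$ encodes the symbol $a$ followed by the word encoded by $\beta r-2a$. A number in none of these intervals encodes the empty word. Pushes and pops are then affine maps.

Encode the control states by distinct rationals, with $0$ for the initial state, and the register by $(u+5\cdot\mathbf 1)/10$. Then $z=0$ encodes the zero configuration.

For each choice $\iota$ of control state and top symbols at which a step is prescribed, that step is a PL map $f_\iota(\xi,z)$. Let $\Omega_\iota\subset[0,1]^{2+d}$ be the set of points with these data at which the step does not block. It is defined by finitely many weak PL inequalities, so it is the zero set of a nonnegative PL function $\delta_\iota$. The sets $\Omega_\iota$ are compact and disjoint. For a large integer $\Lambda$, the componentwise maximum

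$$f:=\max_\iota\,(f_\iota-\Lambda\delta_\iota\mathbf 1)$$

therefore equals $f_\iota$ on $\Omega_\iota$. Put $\delta:=\min_\iota\delta_\iota$, and define $N$ by

$$s'=(s-h)_+,\qquad h'=\min\{2h+\tilde\delta,\ s\},\qquad z'=\min\{\tilde f_+,\ s\mathbf 1\},$$

where $\tilde\delta$ and $\tilde f$ are evaluated at $(s,s\xi,z)$. By continuity, $\tilde\delta\ge0$ also for $s=0$. So the orthant is invariant, and points with $s=0$ are sent to zero.

If $\xi\in Z$, the orbit of $e_1$ keeps $s=1$ and $h=0$, while $z$ follows the infinite run from the zero configuration. This proves (a).

Suppose that an orbit never reaches zero. Then $s_k>0$ for all $k$, so $h_{k+1}<s_{k+1}\le s_k$. Hence $h_{k+1}=2h_k+\tilde\delta_k$. As $h_k$ is bounded by $s_0$, all $h_k$ and $\tilde\delta_k$ vanish. Consequently $s_k=s_0$, $\xi\in[0,1]^2$, and $z_k/s_0$ encodes an infinite run of $\mathcal B$. Lemma 3.2 gives $\xi\in Z$. ∎

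## 4 Prescribing the Admissible Step Lengths

We now make the algorithm compute $\Phi_{(\tau,\alpha)}$, where $\tau=1/t$. Fix an integer $\Gamma\ge2$ larger than a common Lipschitz constant of the maps $\Phi_\xi$, $\xi\in[0,1]^2$. The identities $\max\{a,b\}=a+(b-a)_+$ and $a=a_+-(-a)_+$ give rational matrices $W_2,\dots,W_L$, with $L\ge3$, such that

$$(\Gamma N(v))_+=(W_L\cdots(W_3(W_2v)_+)_+\cdots)_+ .$$

After padding with zeros, all these matrices are $p\times p$. We regard $\Phi_\xi$ as a map on $\mathbb R^p_+$ that ignores the added coordinates and sets them to zero.

Put $n:=Lp$ and $\epsilon:=1/(7n)$. Split $v\in\mathbb R^n$ into blocks $v^1,\dots,v^L\in\mathbb R^p$, with indices modulo $L$. Call $v$ *pure in block $j$* if $v\ge0$ and its other blocks vanish.

Let $V_1(\tau)$ be the matrix of $(s,h,z)\mapsto(s,h,z,\epsilon\tau s,\alpha s)$, and put $W_1:=V_1(0)$. Divide the column of $W_2$ that receives $\epsilon\tau s$ by $\epsilon$, and put $V_j(\tau):=W_j$ for $j\ge2$. For $\tau\ge0$ and $\alpha\in[0,1]$, the composition of the maps $(V_j(\tau)\,\cdot)_+$, $j=1,\dots,L$, is then $\Gamma\Phi_{(\tau,\alpha)}$ on $\mathbb R^p_+$.

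Let $D$ be the identity matrix with two additional symmetric entries $\epsilon$. They link the coordinate of block 1 that holds $s$ with the coordinate of block 2 that holds $\epsilon\tau s$. In block notation,

$$V_j(\tau)=W_j+\tau D_{j+1,j}.$$

Choose an integer $c$ such that $\eta:=c\epsilon$ is at least one and bounds the absolute values of all entries of the $W_j$. Starting from $cI+3\eta\mathbf 1\mathbf 1^T$, form the following matrices:

- $M$, by replacing every block $(j+1,j)$ by $-W_j$;
- $M_j$, by replacing only the blocks $(j+1,j)$ and $(j,j+1)$, by $-W_j$ and $-W_j^T$.

Finally, put $\pi(b):=\Pi_{\mathbb R^n_+,D}(D^{-1}b)$. This is the unique $w$ with $0\le w\perp Dw-b\ge0$. In particular, $\|w\|_D^2=w^Tb$.

**Lemma 4.1.** *Let $A$ be one of $M,M_1,\dots,M_L$, and let $0\le\tau\le c$.*

*(a) One has $v^TAv\ge\frac c2\|v\|_D^2$. For $0<t\le1/c$, one has $w^T(D-tA)v\le(1-\frac{tc}2)\|w\|_D\|v\|_D$.*

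*(b) The entries of $\tau D-A$ are at most $2\eta$ in the replaced blocks, and at most $-2\eta$ elsewhere.*

*(c) If at most one block of $b$ has a positive entry, then $\pi(b)=b_+$.*

*(d) If $v$ is pure in block $j$, then $M_jv=Mv$. Moreover, $\pi((\tau D-M)v)$ is pure in block $j+1$, where it equals $(V_j(\tau)v^j)_+$.*

*Proof.* The entries of $A-cD$ have absolute value at most $3\eta$, and $\|v\|_D^2\ge(1-\epsilon)\|v\|^2$. Hence

$$|w^T(A-cD)v|\le\frac{3\eta n}{1-\epsilon}\|w\|_D\|v\|_D\le\frac c2\|w\|_D\|v\|_D,$$

which gives (a). Part (b) follows from $\tau\le c$ and $\tau\epsilon\le\eta$. In (c), $b_+$ satisfies the complementarity conditions, because $D$ has nonnegative entries and identity diagonal blocks. For (d), $M$ and $M_j$ have the same $j$th block column, and the rest follows from (b) and (c). ∎

We can now prove the first main result.

**Theorem 4.1.** *There are a dimension $n$, a rational symmetric positive definite matrix $D$, and a matrix $M$ with one entry $\alpha$ and all other entries fixed and rational, with the following properties. For every $\alpha\in[0,1]$, the problem with $F(x)=Mx$ and constraints $x\ge0$ is regular at $x^*=0$. For every open set $U$ with $(0,1)\subset U\subset(0,\infty)$, there is $\alpha\in[0,1]$, rational if $U$ is effectively open, such that $\mathcal T=U$. Moreover:*

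*(a) if $t\in U$, the iterates converge to $x^*$ from every starting point;*

*(b) if $t\notin U$, they are unbounded for all starting points in a nonempty open cone.*

*Proof.* Take the matrices above. Lemma 4.1(a) gives regularity. Choose $\alpha$ as in (3). The constraints are linear, so $\hat x(v,t)=T_tv=\pi((D-tM)v)$. For $t\le1/c$, Lemma 4.1(a) gives $\|T_tv\|_D\le(1-tc/2)\|v\|_D$.

Let $t\ge1/c$, $v\ge0$, and $b:=(D-tM)v$. By Lemma 4.1(b),

$$b^{j+1}\le2\eta t\,\big(2\|v^j\|_1-\|v\|_1\big)\mathbf 1 .$$

The right side is positive for at most one $j$, so $T_tv$ is pure. Thus every orbit is pure after two steps. By Lemma 4.1(d), it then moves cyclically through the blocks, and $T_t^L$ acts on block 1 as $t^L\Gamma\Phi_{(1/t,\alpha)}$.

If $t\in U$, every orbit therefore reaches zero, by (3) and Theorem 3.1(b). This completes (a), and Lemma 2.1 gives $U\subset\mathcal T$.

If $t\notin U$, then $t\ge1$, and the orbit of $e_1$ is unbounded by Theorem 3.1(a). By Lemma 4.1(c), $\pi(b)$ is a positive multiple of $e_1$ whenever the first entry of $b$ is positive and all others are negative. These vectors form an open cone. Since $c\ge7n$, Lemma 4.1(a) shows that $tM-D$ is positive definite, hence nonsingular. The preimage of this cone under $D-tM$ proves (b), and $t\notin\mathcal T$. ∎

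**Corollary 4.1.** *A subset of $(0,\infty)$ is the set $\mathcal T$ of some regular problem if and only if it is open and contains an interval $(0,t_0)$ with $t_0>0$. It arises with rational $K$, $M$, $D$ if and only if it is also effectively open. In the family of Theorem 4.1, no algorithm decides from a rational $\alpha$ whether $t=2$ is admissible.*

*Proof.* Necessity was shown in Section 2. Sufficiency follows from Theorem 4.1, since replacing $F$ by $F/t_0$, with $t_0$ rational, multiplies $\mathcal T$ by $t_0$.

Given a Turing machine, let $U$ be $(0,\infty)$ if it halts and $(0,1)$ otherwise. A program enumerating $U$, and hence $\alpha$, can be computed from the machine. Then $2\in\mathcal T$ exactly when the machine halts. ∎

For instance, there is a regular problem with rational data for which every positive rational step length is admissible, although $\mathcal T$ has Lebesgue measure less than two.

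By Proposition 2.1(b), none of this can happen for a regular optimization problem. The second main result shows that it can happen after redundant constraints are added. For $x=(y,\sigma)\in\mathbb R^n\times\mathbb R$, let

$$F(x)=(Dy,\ \sigma+1),\qquad S=\{x\mid y\ge0,\ \tfrac\kappa2\,y^TDy\le\sigma\},\tag{4}$$

and use $\bar D:=\operatorname{diag}(D,1)$ in (1). This is the problem of finding the point of $S$ nearest to $(0,-1)$ in the $\bar D$-norm. Its solution is $x^*=0$.

**Theorem 4.2.** *For every $\hat t>1$ there is $\kappa>0$ with the following properties. Problem (4) is regular and has $\mathcal T=(0,\infty)$. For every open set $U$ with $(0,1)\subset U\subset(0,\infty)$, one can add $L$ convex quadratic constraints, each satisfied on all of $S$, so that for the new description*

$$\mathcal T\cap(0,\hat t\,]=U\cap(0,\hat t\,].$$

*For $t\in(0,\hat t\,]\setminus U$, the solution is then unstable: there are starting points arbitrarily close to $x^*$ whose iterates leave a fixed neighborhood of $x^*$.*

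*Proof.* The constraint gradients in (4) are independent at zero and $\nabla F=\bar D$, so the problem is regular. Here $K=\mathbb R^n_+\times\{0\}$, and the matrix in (2) is $\operatorname{diag}((1+\kappa)D,1)$. It has nonnegative entries, so Proposition 2.1(b) gives $\mathcal T=(0,\infty)$.

Choose $\alpha$ as in (3). Let $Q_j$ be the diagonal matrix with zeros in block $j$ and ones in the other diagonal positions. Add the constraints $\frac12y^TH_jy\le\sigma$, where

$$H_j:=M_j-D+RQ_j,\qquad j=1,\dots,L,$$

and put $H_0:=\kappa D$. The constant $R\ge c$ is chosen below, depending only on $\hat t$. We then take $\kappa\ge R$ so large that $H_0-H_j$ is positive semidefinite for all $j$ and all $\alpha\in[0,1]$. The new constraints are then redundant, and they are convex by Lemma 4.1(a).

*The derivative.* The point $x'=(w,\sigma')=\hat x(x,t)$ minimizes $t\sigma'+\frac12\|x'-(1-t)x\|_{\bar D}^2$ subject to

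$$w\ge0,\qquad \ell_j:=y^TH_j(w-y/2)\le\sigma',\quad j=0,\dots,L.$$

Comparing with the feasible point zero and using $\sigma'\ge\ell_0$ gives $\|x'\|=O(\|x\|)$. The multipliers of the last $L+1$ constraints have sum

$$\theta=t+\sigma'-(1-t)\sigma=t+O(\|x\|).$$

For small $x$ this is positive. Hence $\sigma'=\max_j\ell_j=O(\|x\|^2)$, and

$$w=\Psi_\theta(y):=\arg\min_{w\ge0}\Big\{\tfrac12\|w-(1-t)y\|_D^2+\theta\max_j\ell_j\Big\}.$$

By strong convexity, $\Psi_\theta(y)$ is continuous in $(\theta,y)$. It is also positively homogeneous in $y$. So Lemma 2.1 applies with $T(y,\sigma)=(\Psi_t(y),0)$.

Put $G_j:=D+H_j$ and $\tau_\theta:=(1-t+\theta)/\theta$, so that $\tau_t=1/t$. The optimality conditions say that $w=\Psi_\theta(y)$ if and only if

$$w=\theta\,\pi(b),\qquad b=\sum_j\lambda_j(\tau_\theta D-G_j)y,\tag{5}$$

for some convex weights $\lambda_j$ supported on the indices that maximize $\ell_j$. Entrywise, $G_0\ge cD$, and $G_j\ge M_j$ for $j\ge1$. After one step, $y\ge0$.

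*Short steps.* If $t\le1/c$ and $y\ge0$, these inequalities and Lemma 4.1(a) give $\|\Psi_t(y)\|_D\le(1-tc/2)\|y\|_D$. So $t\in\mathcal T$.

*Orbits become pure.* Let $\theta=t\ge1/c$ and $y\ge0$. In (5), the term with $j=0$ is nonpositive. Put $\omega:=\sum_{j\ge1}\lambda_j$. By Lemma 4.1(b), the matrix formed by the other terms has entries at most $2\eta(2\lambda_j-\omega)$ in the blocks $(j+1,j)$ and $(j,j+1)$, and at most $-2\eta\omega$ in all remaining blocks.

At most one $j\ge1$ has $2\lambda_j>\omega$. If there is none, then $b\le0$. Otherwise only $b^j$ and $b^{j+1}$ can have positive entries, and

$$b^{j+1}\le2\eta\omega\big(\|y^j\|_1-\|y^{j+1}\|_1\big)\mathbf 1,\qquad b^{j}\le2\eta\omega\big(\|y^{j+1}\|_1-\|y^{j}\|_1\big)\mathbf 1 .$$

One of these two blocks is nonpositive, so $\Psi_t(y)$ is pure.

*Pure vectors select one constraint.* Let $y$ be pure in block $j$. Assume $t\le\hat t$, $\theta>0$, $|\theta-t|\le1$ and $0\le\tau_\theta\le c$. Define $w$ by (5) with $\lambda_j=1$. Since $G_jy=My$, this vector is pure in block $j+1$, and

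$$w^{j+1}=\theta\,(V_j(\tau_\theta)y^j)_+ .\tag{6}$$

Thus $y^Tw=0$, and $\|w\|\le C\|y\|$ with $C$ depending only on $\hat t$. Also $y^TDw=0$ unless $j=1$. In that case $y^TDw=\epsilon^2\theta\tau_\theta s^2\le\|y\|^2/4$, where $s$ is the first entry of $y$. For a constant $C'$ depending only on $\hat t$, it follows that

$$\ell_j\ge-C'\|y\|^2,\qquad \ell_0\le-\tfrac\kappa4\|y\|^2,\qquad \ell_i\le\big(C'-\tfrac R2\big)\|y\|^2\quad(i\ne0,j).$$

Take $R\ge4C'$. Then $j$ is a maximizing index, so (6) gives $\Psi_\theta(y)$.

In particular, for $1/c\le t\le\hat t$, the map $\Psi_t$ agrees on pure vectors with the map $T_t$ of Theorem 4.1. Hence every $t\in U\cap(0,\hat t\,]$ is admissible.

*Instability.* Let $t\in(0,\hat t\,]\setminus U$, so that $t\ge1$, and put $\gamma:=t^L\Gamma$. Consider small points $x$ whose $y$-part is pure in block 1. By (6) and the estimates for $\theta$ and $\sigma'$, $L$ steps of the algorithm send $x$ to another point whose $y$-part is pure in block 1, namely

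$$\Theta(x)+O(\|x\|^2),\qquad\Theta(y,\sigma):=(\gamma\,\Phi_{(1/t,\alpha)}(y),\,0).$$

By the choice of $\Gamma$, the map $\Theta$ has a Lipschitz constant $\ell<\gamma^2$.

Start from $re_1$, with $r>0$ small. Let $x_k$ now denote the iterate after $kL$ steps, and put $z_k:=\Theta^k(re_1)$. Theorem 3.1(a) gives $r\gamma^k\le\|z_k\|\le\sqrt p\,r\gamma^k$. Suppose that $r\gamma^k\le r_0$ and that $\|x_i\|\le2\|z_i\|$ for $i<k$. If the constant $r_0$ is small enough, then

$$\|x_k-z_k\|\le C_1\sum_{i<k}\ell^{\,k-1-i}(r\gamma^i)^2\le C_2(r\gamma^k)^2\le\tfrac12\|z_k\|,$$

where $C_1$, $C_2$ and $r_0$ do not depend on $r$ or $k$. By induction, this holds whenever $r\gamma^k\le r_0$. For the last such $k$ we get $\|x_k\|\ge r_0/(2\gamma)$, however small $r$ is. Thus $x^*$ is unstable, and $t\notin\mathcal T$. ∎

The skewed projector is not the cause of these phenomena. A linear change of variables turns it into the Euclidean projector and preserves regularity, convexity and $\mathcal T$.

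## 5 Examples

In both examples $D=I$.

**Example 5.1.** Proposition 2.1(a) accounts for the first two experiments in [3]. In Example 4.1 of that paper, two constraints in $\mathbb R^2$ have positive multipliers. Hence $K=\{0\}$ and $\mathcal T=(0,\infty)$. In Example 4.2 there, $K$ is a line. The reported solution and multipliers give $\nu\approx3.54$ and $t^*\approx0.56$, while $\bar t\approx0.13$.

**Example 5.2.** Two variables and one constraint are enough to disconnect $\mathcal T$. Let

$$F(x)=\begin{pmatrix}x_1+\frac34x_2\\ x_2-\frac34x_1\end{pmatrix},\qquad S=\{x\in\mathbb R^2\mid x_1^2+(x_2-1)^2\le1\}.$$

Then $x^*=0$, $\lambda^*=0$, $K$ is the upper half-plane, and $\bar t=32/25$. In complex notation, $T_t$ multiplies by $1-t+\frac34it$ and then replaces a negative imaginary part by zero. For $t>1$, every orbit reaches the real axis, and

$$T_t(-1)=t-1,\qquad T_t^2(1)=\tfrac1{16}(t-4)(7t-4).$$

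So the gain is $\frac1{16}(t-1)(4-t)(7t-4)$ per three steps if $1<t<4$, and $\frac1{16}(t-4)(7t-4)$ per two steps if $t\ge4$. Lemma 2.1 yields

$$\mathcal T=\Big(0,\frac{39-\sqrt{177}}{14}\Big)\cup\Big(\frac{39+\sqrt{177}}{14},\frac{32}7\Big)\approx(0,\,1.84)\cup(3.74,\,4.57).$$

Thus $t=2$ and $t=3$ are not admissible, while at $t=4$ a power of the B-derivative vanishes.

## 6 Conclusions

Under the LICQ and positive definiteness of the Jacobian matrix, the admissible step lengths form an open set that contains all small steps, and there is no further restriction on this set. A sharp upper bound exists under strict complementarity or symmetry. In the symmetric case, that property belongs to the description of the feasible set and can be lost by adding redundant constraints.

The constructions of Section 4 violate strict complementarity, and we have not estimated their dimension. Theorem 4.2 makes no claim about steps longer than $\hat t$. The prescribed behavior in Theorem 4.1 begins at a large multiple of $\bar t$, and we do not know whether it can begin arbitrarily close to $\bar t$.
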